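\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\code}[1]{\langle #1\rangle}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\title{On the computational complexity of optimal multi-neuron relaxations of ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-neuron relaxations tighten robustness certificates by taking the convex hull of $k$ ReLU neurons at a time. Implementations only approximate the optimal relaxation of this kind, and it has not been known whether the optimum is tractable for fixed $k$. We show that it is not. For every $k\ge2$, and also for the convex hull of whole layers, deciding whether the optimal relaxation certifies a network is EXP-complete. This holds for networks with one input and constant width, where it gives an unconditional time lower bound that is exponential in the depth. Approximating the relaxed bound is PSPACE-hard. Since exact verification is in coNP, the relaxation is harder than the problem it relaxes, unless the corresponding classes collapse. Moreover, unless $\mathrm{P}=\mathrm{NP}$, no sound polynomial-time verifier of any kind is always as tight as the optimal two-neuron relaxation. The threshold $k=2$ is sharp for the last two results, because the optimal single-neuron bound can be approximated to exponential precision in polynomial time.
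\end{abstract}

\section{Introduction}
Let $f:\R^d\to\R$ be a ReLU network whose output is a classification margin, and let $X$ be a box of perturbed inputs. The network is robust on $X$ if
\begin{equation}
f^*:=\min_{x\in X}f(x)>0 .
\end{equation}
Deciding this is coNP-complete \cite{katz,salzer}. Certification methods therefore replace the graph of each ReLU layer by a convex set and compute a lower bound on $f^*$.

These methods form a hierarchy. At level $k$, every group of $k$ neurons in a layer is constrained to the convex hull of its graph, taken over the pre-activations that the earlier layers allow. We write $\beta_k$ for the resulting bound, and $\beta_\infty$ for the bound obtained when each layer is a single group. The first level is the convex relaxation barrier of \cite{salman}, and it can be evaluated by a sequence of linear programs. The higher levels were introduced to get past that barrier \cite{singh}, but implementations replace them by coarser relaxations.

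We ask whether this loss is avoidable: for fixed $k$, can $\beta_k$ be computed, approximated, or at least matched by some sound verifier, in polynomial time? A positive answer is plausible, since there are polynomially many groups and each hull has dimension at most $2k$. We show that all three tasks are intractable as soon as $k=2$.

\subsection{Related Works}
\paragraph{Exact verification}
Finding an input that violates a linear specification is NP-complete \cite{katz}, already with one hidden layer \cite{salzer}. With one hidden layer $\beta_\infty=f^*$, so $\beta_\infty$ inherits this hardness. The argument needs groups of unbounded size. To our knowledge it is the best previous lower bound for $\beta_\infty$, and none was known for $\beta_k$ with fixed $k\ge 2$.

\paragraph{Single-neuron relaxations}
The triangle relaxation \cite{ehlers} and the faster bounds of \cite{wong,crown} treat neurons separately. Salman et al.\ \cite{salman} identified $\beta_1$ as the optimum of this family and computed it on trained networks. The convex hull of one neuron together with its inputs, taken over a box, also admits efficient separation \cite{tjandra}.

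\paragraph{Multi-neuron relaxations}
The $k$-ReLU framework is due to Singh et al.\ \cite{singh}. It and its successors \cite{prima,mnbab} enclose the pre-activations of a group in a polytope with prescribed facet directions. Recent work continues to study cheaper partial relaxations \cite{shmuel}. Mao, Zhang and Vechev \cite{mao} formalized the optimal layerwise relaxation. They proved that it is incomplete, and that it becomes complete after a transformation of the network. They also point out that it is expensive to compute, but their theorems concern its precision.

\paragraph{Proof techniques}
Our proofs use several classical ideas: disjunctive formulations \cite{balas}, anti-blocking polyhedra \cite{fulkerson}, the closure of differences of convex functions under composition \cite{hartman}, and the encoding of a tape in the digits of a number \cite{siegelmann}. Placing points on a parabola, so that their convex hull determines them, was used for polyhedral invariants in \cite{monniaux}. In program analysis, \cite{vanhorn} showed that the spurious behaviours of a control-flow abstraction can simulate exponential time. Our main result is similar in spirit.

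\paragraph{Our contribution}
We determine the complexity of deciding $\beta_k>0$ for every $k\ge2$, and we show that efficient approximation stops at $k=1$ (Table~\ref{tab:summary}). The main new ingredient is a sub-network of constant size whose relaxation turns an arbitrary down-closed polygon $P\subseteq[0,1]^2$ into $P\times P$. It does so under all levels $k\ge2$ at once, so a single reduction covers the whole hierarchy.

\begin{table}[t]
\caption{Complexity of the optimal $k$-neuron relaxation. Our lower bounds hold for one input and constant width.}
\label{tab:summary}
\centering\small
\begin{tabular}{lccc}
\toprule
Task & $k=1$ & fixed $k\ge2$ & $k=\infty$\\
\midrule
Decide $\beta_k>0$ & not studied here & EXP-complete & EXP-complete\\
Approximate $\beta_k$ & polynomial & PSPACE-hard & PSPACE-complete\\
Output a value in $[\beta_k-1,f^*]$ & polynomial & NP-hard & NP-hard\\
\bottomrule
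\end{tabular}
\end{table}

\subsection{Notation}
\paragraph{Networks}
Let $\sigma(z)=\max(z,0)$, applied coordinatewise. A network of depth $L$ computes
\[
y^0=x,\qquad z^\ell=W^\ell y^{\ell-1}+b^\ell,\qquad y^\ell=\sigma(z^\ell)\quad(1\le \ell\le L),\qquad f(x)=o(y^L),
\]
where $o$ is affine. All parameters, and the endpoints of $X$, are rationals written in binary. The width is the largest dimension among $y^0,\dots,y^L$.

\paragraph{General notation}
The symbol $\preceq$ is the coordinatewise order, and $\one=(1,1)$. For an index set $I$, the restriction of a vector $z$ is $z_I$ and the projection of a set $Z$ is $Z_I$. We put $\clip(t)=\min(\sigma(t),1)$. EXP is the class of problems decidable in deterministic time $2^{\mathrm{poly}}$. Hardness of decision problems refers to polynomial-time many-one reductions.

\section{The optimal $k$-neuron relaxation}
\begin{defn}[Optimal $k$-neuron relaxation]
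\label{defn:relax}
For a nonempty polytope $Z\subset\R^n$ and an index set $I$, let
\[
\mathcal H_I(Z):=\conv\{(u,\sigma(u)):u\in Z_I\}.
\]
For $k\in\{1,2,\dots,\infty\}$, let $\Gamma_k(Z)$ be the set of $y\in\R^n$ for which some $z\in Z$ satisfies
\begin{equation}
\label{eqn:constraints}
(z_I,y_I)\in\mathcal H_I(Z)\qquad\text{for all $I$ with }1\le|I|\le k .
\end{equation}
The relaxed layers and the relaxed bound of a network are
\[
Y_k^0:=X,\qquad Y_k^\ell:=\Gamma_k(W^\ell Y_k^{\ell-1}+b^\ell),\qquad \beta_k:=\min_{y\in Y_k^L}o(y).
\]
\end{defn}
The set $\Gamma_k(Z)$ grows with $Z$ and shrinks with $k$. Also $\Gamma_\infty(Z)=\conv\sigma(Z)$, so we call the level $k=\infty$ the \emph{hull relaxation}. It follows that
\[
\beta_1\le\beta_2\le\dots\le\beta_\infty\le f^* .
\]

\paragraph{Relation to existing algorithms}
The bound $\beta_1$ is LP-ALL of \cite{salman}. The bound $\beta_k$ is $k$-ReLU \cite{singh} with all groups and exact projections, and $\beta_\infty$ is the bound of the relaxation $\mathcal P_1$ of \cite{mao}. A method that drops groups, or enlarges the sets $Z_I$ or $\mathcal H_I(Z)$, returns at most $\beta_k$.

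We first record the upper bounds, which follow from standard arguments.

\begin{proposition}[Upper bounds]
\label{prop:upper}
Consider a network of width $n$ and depth $L$ whose description, including $X$, has $N$ bits.
\begin{enumerate}
\item For every $k$, the bound $\beta_k$ can be computed exactly in time $(n+1)^{O(L\min(k,n))}\,\mathrm{poly}(N)$.
\item A number within $2^{-t}$ of $\beta_\infty$ can be computed in space $\mathrm{poly}(N,t)$.
\item A number in $[\beta_1-2^{-t},\beta_1]$ can be computed in time $\mathrm{poly}(N,t)$.
\end{enumerate}
\end{proposition}
By the first statement, $\beta_k$ is tractable when both $k$ and $L$ are fixed. For fixed $k$, hardness must therefore come from depth.

\section{Main result}
A single neuron passes an interval to the next layer, while a pair of neurons passes a polygon. We use these polygons as the registers of a program.

\begin{defn}[Tile]
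A \emph{tile} is a nonempty polytope $P\subseteq[0,1]^2$ such that $0\preceq p'\preceq p$ and $p\in P$ imply $p'\in P$. Its \emph{cone} is
\[
\K(P):=\{(y,\mu):0\le\mu\le1,\ y\in\mu P\}=\conv\big((P\times\{1\})\cup\{(0,0)\}\big).
\]
\end{defn}

Our networks have domain $X=[0,1]$. Each layer is a \emph{step}: it keeps some coordinates of the previous layer and adds one or two \emph{new} neurons. Every $Y_k^\ell$ lies in the nonnegative orthant, so a kept coordinate has a nonnegative pre-activation, and \eqref{eqn:constraints} passes it on unchanged.

A \emph{relaxed run} is a sequence $y^0\in X,y^1,y^2,\dots$ in which each pair $(W^\ell y^{\ell-1}+b^\ell,\,y^\ell)$ satisfies the constraints of Definition~\ref{defn:relax} for $k=2$. Thus $Y_2^\ell$ is the set of values of $y^\ell$ in relaxed runs.

\begin{defn}[Sound and exact blocks]
A \emph{block} is a sequence of steps that reads an input $q$, an affine function of the current layer, and produces some output neurons. It keeps any other coordinates that are needed later. Let $Q,Q'$ be polytopes.

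The block is \emph{sound} for $Q\to Q'$ if the following holds in every network that contains it: if $q\in Q$ in all relaxed runs, then the output lies in $Q'$ in all relaxed runs. It is \emph{exact} if, in addition, its hull relaxation started from $Q$ contains $Q'$.
\end{defn}

Suppose that a relaxed layer equals $Q\times R$ for all $k\ge2$, and that an exact block replaces the first factor and keeps the second. The resulting layer satisfies $Y_2\subseteq Q'\times R\subseteq Y_\infty$, because $\conv(A\times R)=\conv(A)\times R$. Hence it equals $Q'\times R$ for all $k\ge2$. Below, ``maps'' and ``computes'' refer to the true, unrelaxed function of a block.

\begin{proposition}[Operations on tiles]
\label{prop:blocks}
The following blocks exist. None of them depends on the tiles $P,P'$.
\begin{enumerate}
\item \textbf{Split.} A block that is exact for $[0,1]\to[0,1]^2$, and maps $[0,1]$ onto a superset of $\{0,1\}\times[0,1]$.
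\item \textbf{Concave map.} Let each of the two coordinates of $\Psi$ be a minimum of finitely many rational affine functions. There is a block, depending only on $\Psi$, that computes $\sigma\circ\Psi$. It is sound for $Q\to P$ if $\sigma(\Psi(Q))\subseteq P$, and exact if $\sigma(\Psi(Q))=P$.
\item \textbf{Gate.} A block that is exact for $P\times[0,1]\to\K(P)$, and maps $(p,1)$ to $(p,1)$ and $(p,0)$ to $(0,0)$.
\item \textbf{Merge.} A block that is sound for $P\times P'\times[0,1]\to\conv(P\cup P')$, and maps $(p,p',1)$ to $p$ and $(p,p',0)$ to $p'$.
\item \textbf{Copy.} A block that is exact for $P\times[0,1]\to P\times P$. More precisely, let $r$ denote the kept coordinates. If the hull relaxation contains $(p,1,r)$ and $(p',0,r)$ before the block, then it contains $(p,p',r)$ after it.
\end{enumerate}
\end{proposition}

A true run handles one point of $P$. After a copy block, the relaxation holds two independent points of $P$, and pair constraints suffice to keep both inside $P$. The rest of the network can then use everything computed so far twice, at the cost of a constant number of layers.

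\subsection{Hardness of different certification tasks}
We call a network \emph{narrow} if its domain is $[0,1]$, its layers are steps, and its width is at most an absolute constant fixed by our constructions. In particular, at most two neurons in each layer are unstable.

\begin{proposition}[Optimal relaxations are EXP-complete]
\label{prop:exp}
For every $k\in\{2,3,\dots,\infty\}$, deciding whether $\beta_k>0$ is EXP-complete. Hardness holds for narrow networks that have all parameters in a fixed finite set and satisfy $\beta_2=\beta_\infty$. There is a constant $c>0$ such that no deterministic algorithm decides the problem on these networks in time $O(2^{cL})$.
\end{proposition}
Together with Proposition~\ref{prop:upper}, this shows that the time complexity on these networks is $2^{\Theta(L)}$, without any complexity assumption. The construction also shows that listing the vertices or facets of the projections $Z_I$ can take far longer.

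\begin{corollary}[Doubly exponential projections]
\label{coro:vertices}
There are narrow networks of arbitrarily large depth $L$ such that, for all $k\ge2$, the projection of $Y_k^L$ onto some pair of neurons has $2^{2^{\Omega(L)}}$ vertices.
\end{corollary}
For comparison, the true image of a narrow network consists of $2^{O(L)}$ segments.

The positive values of $\beta_k$ in the proof of Proposition~\ref{prop:exp} are doubly exponentially small. By Proposition~\ref{prop:upper}, no such reduction for $\beta_\infty$ can have a gap of $2^{-\mathrm{poly}}$ unless $\mathrm{PSPACE}=\mathrm{EXP}$. With a constant gap we obtain the matching lower bound.

\begin{proposition}[Approximation is PSPACE-hard]
\label{prop:pspace}
For narrow networks, it is PSPACE-hard to distinguish $\beta_2\ge1$ from $\beta_\infty\le-1$. Hence approximating $\beta_k$ within $1/2$ is PSPACE-hard for every $k\ge2$, and PSPACE-complete for $k=\infty$.
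\end{proposition}

A verifier does not have to evaluate $\beta_2$. It would suffice to return any valid bound that is about as good, perhaps by semidefinite programming or branching. Exact verification does this, so the two results above do not apply to that task. Our last result shows that it is still intractable.

\begin{proposition}[No efficient verifier matches two neurons]
\label{prop:np}
For narrow networks, it is NP-hard to distinguish $f^*\le-1$ from $\beta_2\ge1$. Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always outputs a number in $[\beta_2-1,f^*]$.
\end{proposition}

In each layer, the proofs use only the single-neuron constraints and the constraint on the pair of new neurons. The lower bounds therefore hold for every choice of groups that includes these. They are worst-case statements: in particular, the constant gaps in Propositions~\ref{prop:pspace} and~\ref{prop:np} use output weights of exponential magnitude and polynomial bit length.

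\clearpage
\appendix

\section{Proof of Proposition~\ref{prop:upper}}
\begin{proof}
Distances are in the $\ell_\infty$ norm. Let $\omega\ge1$ bound the $\ell_\infty$ operator norms of all $W^\ell$ and of the linear part of $o$.

\paragraph{First statement.}
Suppose that the pre-activation set $Z$ of a layer is the projection of a bounded polyhedron $\{w:Aw\preceq a\}$ onto a subvector $z$ of $w$. We use the formulation of \cite{balas}. For each group $I$ and each $T\subseteq I$, introduce a weight $\mu_T\ge0$ and a vector $w^T$ with subvector $z^T$. Impose
\begin{gather*}
Aw^T\preceq\mu_Ta,\qquad z^T_i\ge0\ \ (i\in T),\qquad z^T_i\le0\ \ (i\in I\setminus T),\\
\sum_T\mu_T=1,\qquad z_i=\sum_Tz_i^T,\qquad y_i=\sum_{T\ni i}z_i^T\qquad(i\in I).
\end{gather*}
Boundedness forces $w^T=0$ when $\mu_T=0$. Since $\sigma$ is linear on each orthant, these constraints express exactly $(z_I,y_I)\in\mathcal H_I(Z)$. The new system is again bounded, and its coefficients are $0$, $\pm1$ or coefficients of the old system. There are at most $(2n+1)^{\min(k,n)}$ pairs $(I,T)$. By induction, $\beta_k$ is the value of a linear program with $(n+1)^{O(L\min(k,n))}$ rows and columns and with $O(N)$-bit entries.

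\paragraph{Second statement.}
Use the grid of spacing $\delta$. Let $G^0$ consist of the grid points within $\delta$ of $X$, and let $G^\ell$ consist of those within $\delta$ of $\conv\sigma(W^\ell G^{\ell-1}+b^\ell)$. Neither $\sigma$ nor $\conv$ increases Hausdorff distance. So the Hausdorff distance $\epsilon_\ell$ between $G^\ell$ and $Y_\infty^\ell$ satisfies $\epsilon_0\le\delta$ and $\epsilon_\ell\le\omega\epsilon_{\ell-1}+\delta$. For a suitable $\delta=2^{-\mathrm{poly}(N,t)}$, the minimum of $o$ over $G^L$ is within $2^{-t}$ of $\beta_\infty$, and all points involved have polynomial bit length.

By Carath\'eodory's theorem, membership in $G^\ell$ can be tested as follows. Guess $n+1$ grid points, check by linear programming that the convex hull of their images is within $\delta$ of the given point, and verify universally that each of them lies in $G^{\ell-1}$. This takes alternating polynomial time, hence polynomial space \cite{cks}. Enumerating the grid then gives the minimum.

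\paragraph{Third statement.}
Compute the pre-activation bounds layer by layer with linear programs, and round each bound outward to a multiple of $\delta$ before forming its triangle. The resulting sets contain those of Definition~\ref{defn:relax}.

Suppose that the computed pre-activation set $\tilde Z$ lies within $\epsilon$ of the exact one, $Z$. Take a feasible pair $(\tilde z,\tilde y)$ of the rounded relaxation and a point $z\in Z$ within $\epsilon$ of $\tilde z$. Write $(\tilde z_i,\tilde y_i)$ as a convex combination of points $(u,\sigma(u))$, and move each $u$ to the nearest point of $Z_{\{i\}}$. This gives $(z_i',y_i')\in\mathcal H_{\{i\}}(Z)$ within $\epsilon+\delta$ of $(\tilde z_i,\tilde y_i)$. The set $\mathcal H_{\{i\}}(Z)$ is the region between two $1$-Lipschitz graphs. It therefore contains a point $(z_i,y_i)$ with $|y_i-y_i'|\le|z_i-z_i'|\le2\epsilon+\delta$. Hence $\tilde y$ is within $3\epsilon+2\delta$ of $\Gamma_1(Z)$, and the error after the next affine map is at most $\omega(3\epsilon+2\delta)$. A suitable $\delta=2^{-\mathrm{poly}(N,t)}$ gives final error at most $2^{-t}$, and all the linear programs have polynomial bit size.
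\end{proof}

\section{Proof of Proposition~\ref{prop:blocks}}
\begin{proof}
We use Lemmas~\ref{lm:transfer} and~\ref{lm:shrink} below.

\paragraph{Split.}
On input $\xi$, compute $r_1=\sigma(3\xi-1)$, $r_2=\sigma(1-3\xi)$ and $r_3=\sigma(3\xi-2)$. Then output $\sigma(z)$ for $z=(1-r_1,\,1-r_2-r_3)$. In a relaxed run all $r_i\ge0$, so $\sigma(z)\in[0,1]^2$, and Lemma~\ref{lm:transfer}(b) gives soundness. The true output is $(1,3\xi)$ on $[0,\frac13]$ and $(0,3-3\xi)$ on $[\frac23,1]$. These points form $\{0,1\}\times[0,1]$, whose convex hull is $[0,1]^2$.

\paragraph{Concave map.}
Compute a minimum of affine functions $A_1,A_2,\dots$ by
\[
m_1=A_1(q),\qquad m_{j+1}=A_{j+1}(q)-\sigma\big(A_{j+1}(q)-m_j\big),
\]
with one new neuron per step. Let $z$ be the pair of final values, and output $\sigma(z)$ in one step. In a relaxed run, Lemma~\ref{lm:transfer}(a) gives $m_{j+1}\le\min(A_{j+1}(q),m_j)$. Hence $z\preceq\Psi(q)$, and $\sigma(z)\in P$ because $P$ is a tile. Lemma~\ref{lm:transfer}(b) gives soundness. The hull relaxation contains the true image $\sigma(\Psi(Q))$, which gives exactness.

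\paragraph{Gate.}
On input $(p,\lambda)$, put $s=1-\lambda$ and perform three steps:
\[
u=\sigma(p-s\one);\qquad y=\sigma(z)\ \text{ with } z=u-s\one;\qquad \mu=\sigma(1-y_1+z_1).
\]
The output is $(y,\mu)$. For $\lambda=1$ it is $(p,1)$. For $\lambda=0$ we get $u=0$ and $z=-\one$, so it is $(0,0)$. The hull relaxation therefore contains $\K(P)$.

In a relaxed run, $u\in P$ by Lemmas~\ref{lm:shrink} and~\ref{lm:transfer}(b). By Lemma~\ref{lm:shrink} again, $\sigma(z)\in(1-s)P$. Moreover,
\[
1-\sigma(z_1)+z_1=1-\sigma(s-u_1)\in[1-s,1].
\]
So $(z,\sigma(z))$ always belongs to the convex set $\{(z,y):(y,\,1-y_1+z_1)\in\K(P)\}$. By Lemma~\ref{lm:transfer}, so does $(z,y)$. In particular, the pre-activation of $\mu$ is nonnegative in all relaxed runs. It is passed on unchanged, and $(y,\mu)\in\K(P)$.

\paragraph{Merge.}
The set $T=\conv(P\cup P')$ is a tile, since it is invariant under all diagonal matrices with entries in $[0,1]$. Apply gates to $(p,\lambda)$ and $(p',1-\lambda)$, obtaining $(y,\mu)\in\K(P)$ and $(y',\mu')\in\K(P')$. Then apply the concave map
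\[
\Psi=y+y'-\sigma(\mu+\mu'-1)\one .
\]
We have $y+y'\in(\mu+\mu')T$, so $\sigma(\Psi)\in T$ by Lemma~\ref{lm:shrink}. The true output is $p$ for $\lambda=1$ and $p'$ for $\lambda=0$.

\paragraph{Copy.}
Apply gates to $(p,\lambda)$ and $(p,1-\lambda)$. To each of the two results apply the concave map
\[
\Psi(y,\mu)=2y-\sigma(2\mu-1)\one .
\]
Lemma~\ref{lm:shrink} gives $\sigma(\Psi(\K(P)))\subseteq P$, so the block is sound. The two gates map $(p,1,r)$ to $\big((p,1),(0,0),r\big)$ and $(p',0,r)$ to $\big((0,0),(p',1),r\big)$. The hull relaxation then contains the midpoint $\big((p/2,\frac12),(p'/2,\frac12),r\big)$, which the rest of the block maps to $(p,p',r)$.
\end{proof}

\begin{lemma}[Convex properties survive relaxation]
\label{lm:transfer}
Let $z$ and $y$ be the pre-activations and outputs of the new neurons of a step, and let $C$ be convex. If $(z,\sigma(z))\in C$ in all relaxed runs, then $(z,y)\in C$ in all relaxed runs. In particular:
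\begin{enumerate}
\item[(a)] $y\succeq\sigma(z)$ in all relaxed runs;
\item[(b)] if $P$ is convex and $\sigma(z)\in P$ in all relaxed runs, then $y\in P$ in all relaxed runs.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I$ index the new neurons, so $|I|\le2$. The set $Z_I$ consists of the values of $z$ in relaxed runs. Hence $\mathcal H_I(Z)\subseteq C$. For (a) take $C=\{y\succeq\sigma(z)\}$, and for (b) take $C=\{y\in P\}$.
\end{proof}

\begin{lemma}[Shrinking into a tile]
\label{lm:shrink}
Let $P$ be a tile, $\rho,s\ge0$ and $w\in\rho P$. Then $\sigma(w-s\one)\in\sigma(\rho-s)P$. In particular, $\sigma\big(w-\sigma(\rho-1)\one\big)\in P$.
\end{lemma}
\begin{proof}
Write $w=\rho p$ with $p\in P$. Since $p\preceq\one$, we have $w-s\one\preceq(\rho-s)p$. Therefore $0\preceq\sigma(w-s\one)\preceq\sigma(\rho-s)p$. For the last claim, note that $\rho-\sigma(\rho-1)\in[0,1]$ and that $\mu P\subseteq P$ for $\mu\in[0,1]$.
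\end{proof}

\section{Proof of Proposition~\ref{prop:exp}}
The reduction passes through two kinds of programs. Both operate on piecewise linear functions from $[0,1]$ to $[0,1]$, and may discard functions that are no longer needed.

A \emph{function program} starts from the identity $\id$. Each operation takes two available functions $g,g'$, possibly equal, and forms either $g'\circ g$ or $\clip(\alpha g+\alpha'g'+\alpha_0)$ with rational coefficients.

Let $\C$ be the class of piecewise linear functions $[0,1]\to[0,1]$ that are convex, nondecreasing and $1$-Lipschitz. A \emph{convex operation} takes $E_1,\dots,E_m\in\C$, with $m\ge0$ and repetitions allowed, and forms
\begin{equation}
\label{eqn:operation}
H(x)=\min_{v\in[0,1]}J\big(x,v,E_1(s_1),\dots,E_m(s_m)\big).
\end{equation}
Here each $s_j$ is one of the expressions $x$, $v$, $1-v$, $1$. The function $J$ is a maximum of finitely many rational affine functions whose coefficients on the last $m$ arguments are nonnegative. We use an operation only when its result lies in $\C$. A triple $(E,F,S)\in\C^3$ \emph{represents} $g$ if, for some $\eta\in(0,1]$,
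\[
S(x)=\eta x\qquad\text{and}\qquad E-F=\eta g .
\]

For $E\in\C$ define
\begin{gather*}
P_E:=\{p\in[0,1]^2:p_2\le1-E(p_1)/2\},\qquad h_E(d):=\max_{p\in P_E}d\cdot p,\\
P_E^\circ:=\{d\succeq0:h_E(d)\le1/2\}.
\end{gather*}
The set $P_E$ is a tile containing $(1,\frac12)$. Hence $h_E(d)\ge d_1+d_2/2$ for $d\succeq0$, and $P_E^\circ$ is a tile as well. It is a scaled anti-blocker of $P_E$ \cite{fulkerson}. A layer \emph{stores} $E_1,\dots,E_m$ if, for all $k\ge2$, its relaxed set is
\[
[0,1]\times\prod_{j}\big(P_{E_j}\times P^\circ_{E_j}\big).
\]
The anti-blockers let us compare two stored functions at the end.

\begin{proof}
Membership in EXP follows from Proposition~\ref{prop:upper}.

Fix a language that is EXP-hard, is decidable in time $2^{O(n)}$, and is not decidable in time $O(2^n)$. For example, take the disjoint union of a padded EXP-complete language and a language given by the time hierarchy theorem. Given a word of length $n$, Lemma~\ref{lm:machine} produces a function program of length $O(n)$. Its result $g$ is the constant $1$ if the word is in the language, and the constant $0$ otherwise.

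By Lemmas~\ref{lm:dc} and~\ref{lm:store}, we can build a network of depth $O(n)$ whose last layer stores a triple $(E,F,S)$ representing $g$. Only $O(1)$ functions are stored at any time, so the network is narrow. Only finitely many different operations occur, so its parameters come from a fixed finite set.

Apply a gate to $P_F^\circ$ and keep $P_E$. The relaxed layer is now the set of all $(p,y,\mu)\in P_E\times\K(P_F^\circ)$. With one more neuron, output
\[
\mu+\sigma(1-2y_2)-p_2 .
\]
Relaxing this neuron can only increase the output, by Lemma~\ref{lm:transfer}(a), and its true value is feasible for every $k$. Lemma~\ref{lm:support} with $d=(0,1)$ and $M=2$ therefore gives, for all $k\ge2$,
\[
\beta_k=h_F(0,1)-h_E(0,1)=\frac{E(0)-F(0)}2=\frac{\eta\, g(0)}2 .
\]
So $\beta_2=\beta_\infty$, and this number is positive exactly when the word is in the language.

The reduction takes polynomial time, and $L\le Cn$ for a constant $C$. An algorithm running in time $O(2^{L/(2C)})$ would decide the language in time $O(2^n)$, which is impossible.
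\end{proof}

\begin{lemma}[Function programs simulate exponential time]
\label{lm:machine}
Fix a language decidable in time $2^{O(n)}$. From a word of length $n\ge1$ one can compute in polynomial time a function program whose result is the constant $1$ if the word is in the language, and the constant $0$ otherwise. The program has length $O(n)$, keeps $O(1)$ functions at a time, and has coefficients in a fixed finite set.
\end{lemma}
\begin{proof}
Take a one-tape machine for the language that halts within $2^m$ steps, where $n\le m=O(n)$, and let halting configurations be fixed points. Write a configuration as a sequence $(c_i)_{i\in\mathbb Z}$ over $\{0,\dots,a-1\}$. Here $0$ is the blank, and the state is recorded in the scanned cell. One step of the machine replaces $c_i$ by $R(c_{i-1},c_i,c_{i+1})$, for a fixed rule $R$ with $R(0,0,0)=0$. The initial configuration is supported in $\{1,\dots,n\}$.

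Let $D=a^3$ and $B=2D$. Encode a finitely supported sequence $w_1,w_2,\dots$ of digits in $\{0,\dots,D-1\}$ by $\code w=\sum_{i\ge1}w_iB^{-i}$. Then $\code w\le\frac12$, and applying this bound to the tail of $w$ gives $w_1\le B\code w\le w_1+\frac12$.

\paragraph{Mapping digits.}
For a map $\varphi$ from digits to digits, we construct functions $\Phi_j^\varphi$ with
\begin{equation}
\label{eqn:digits}
\Phi_j^\varphi(\code w)=\sum_{i=1}^{2^j}\varphi(w_i)B^{-i}\qquad\text{for all }w .
\end{equation}
For $j=0$, accumulate the sum
\[
\frac{\varphi(0)}B+\sum_{i=1}^{D-1}\frac{\varphi(i)-\varphi(i-1)}{B}\,\clip(2Bx-2i+1)
\]
term by term. At $x=\code w$, the $i$-th clipped term is $1$ for $i\le w_1$ and $0$ otherwise. The partial sums are thus $\varphi(\min(i,w_1))/B\in[0,1]$, so clipping them has no effect, and \eqref{eqn:digits} holds.

Let $\mathrm{up}_j(x)=\clip(B^{2^j}x)$ and $\mathrm{down}_j(x)=B^{-2^j}x$. Each is obtained from its predecessor by composition with itself. The function
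\[
\mathrm{tail}_j=\mathrm{up}_j\circ\clip(\id-\Phi_j^{\id})
\]
deletes the first $2^j$ digits of a code. Hence
\[
\Phi_{j+1}^\varphi=\clip\big(\Phi_j^\varphi+\mathrm{down}_j\circ\Phi_j^\varphi\circ\mathrm{tail}_j\big)
\]
satisfies \eqref{eqn:digits} for $j+1$. We run this recursion up to $j=m+2$, simultaneously for the identity and for the two maps $\varphi,\psi$ defined next.

\paragraph{Running the machine.}
Let $c$ be finitely supported in the positive integers, and put $w_i=c_{i-2}+ac_{i-1}+a^2c_i$. These are digits, and
\[
\code w=\kappa\code c,\qquad\text{where }\kappa=B^{-2}+aB^{-1}+a^2 .
\]
Define $\varphi(u+au'+a^2u'')=R(u,u',u'')$ and $\mathrm{next}=\Phi^\varphi_{m+2}\circ\clip(\kappa\,\id)$. Then $\mathrm{next}(\code c)$ encodes the successor of $c$, shifted right by one cell and truncated to $2^{m+2}$ cells. The shift keeps the support positive, and its right end advances by at most two cells per step. Since $n+2\cdot2^m\le2^{m+2}$, nothing is truncated during $2^m$ steps.

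Composing $\mathrm{next}$ with itself by $m$ repeated squarings gives its $2^m$-th iterate. The constant function encoding the initial configuration is built from $0$ by the $n$ operations $g\mapsto\clip((g+c_i)/B)$, for $i=n,\dots,1$. One more composition gives the code of the shifted halting configuration.

Let $\psi$ be $1$ on the symbols that contain the accepting state, and $0$ on all other digits. Applying $\Phi^\psi_{m+2}$ gives $0$ if the machine rejects, and at least $B^{-2^{m+2}}$ if it accepts. Applying $\mathrm{up}_{m+2}$ then gives $0$ or $1$.
\end{proof}

\begin{lemma}[Simulation by convex operations]
\label{lm:dc}
The triple $(\id,0,\id)$ represents the identity, and is obtained by convex operations with $m=0$. Given representations of $g$ and $g'$, a constant number of convex operations produce a representation of $g'\circ g$, or of $\clip(\alpha g+\alpha'g'+\alpha_0)$. These operations have constant size and do not depend on $g$ or $g'$.
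\end{lemma}
\begin{proof}
The first claim is immediate. The class $\C$ is closed under composition. Composition within $\C$ is a convex operation, because a nondecreasing $1$-Lipschitz function $E$ satisfies
\[
E(F(x))=\min_{v\in[0,1]}\max\big(E(v),\,E(v)+F(x)-v\big).
\]
Let $(E,F,S)$ and $(E',F',S')$ represent $g$ and $g'$, with scales $\eta$ and $\eta'$.

\paragraph{Clipped combinations.}
Compose the first triple on the left with $S'$, and the second with $S$. After this we may assume that both have the same scale $\eta=S(1)$. Separating positive and negative coefficients, write
\[
\eta(\alpha g+\alpha'g'+\alpha_0)=U-V,
\]
where $U,V$ are nonnegative combinations of $E,F,E',F'$ and the constant $S(1)$. Put $M=|\alpha|+|\alpha'|+|\alpha_0|+1$. The coefficients of each of $U,V$ sum to at most $M-1$. Hence
\[
\frac{\max(U,V)+S(1)}M,\qquad\frac{\max(U,V+S(1))}M,\qquad\frac SM
\]
lie in $\C$, and each is given by a convex operation. The difference of the first two is $0$ where $U\le V$, is $(U-V)/M$ where $V\le U\le V+\eta$, and is $\eta/M$ elsewhere. So the triple represents the clipped combination.

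\paragraph{Composition.}
This is a version of Hartman's argument \cite{hartman}. For $G\in\{E',F'\}$, first form $S\circ G$, and then
\[
H_G(x)=\frac14\min_{v\in[0,1]}\Big[(S\circ G)(v)+\max\big(2E(x)+S(1-v),\ 2F(x)+S(1)+S(v)\big)\Big].
\]
The bracket is jointly convex in $(x,v)$. For each $v$ it is nondecreasing and $2$-Lipschitz in $x$. So $H_G$ is convex, nondecreasing and $1$-Lipschitz. The inner maximum equals $E(x)+F(x)+\eta+\eta|g(x)-v|$. As $G$ is $1$-Lipschitz, the minimum is attained at $v=g(x)$, and
\[
H_G(x)=\tfrac14\big(\eta\,G(g(x))+E(x)+F(x)+\eta\big)\in[0,1].
\]
Thus $H_G\in\C$ and $H_{E'}-H_{F'}=\frac14\eta\eta'\,(g'\circ g)$. The triple $(H_{E'},H_{F'},\frac14S\circ S')$ represents $g'\circ g$.
\end{proof}

\begin{lemma}[Evaluating a support function]
\label{lm:support}
Let $E\in\C$, $M>0$ and $d\in\R^2$ with $\|d\|_1\le M/2$. Then
\[
h_E(d)=\min_{(y,\mu)\in\K(P_E^\circ)}\Big[\frac{M\mu}2+\|\sigma(d-My)\|_1\Big].
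\]
\end{lemma}
\begin{proof}
Since $P_E$ is a tile, $h_E(u)=h_E(\sigma(u))\le\|\sigma(u)\|_1$ for every $u$. For $(y,\mu)\in\K(P_E^\circ)$ we have $h_E(y)\le\mu/2$. So the bracket is at least $h_E(My)+h_E(d-My)\ge h_E(d)$.

For equality, take $y=\sigma(d)/M$ and $\mu=2h_E(d)/M\in[0,1]$. Then $h_E(y)=\mu/2$, which gives $y\in\mu P_E^\circ$. This includes the case $\mu=0$, where $y=0$.
\end{proof}

\begin{lemma}[Implementing a convex operation]
\label{lm:store}
For every convex operation \eqref{eqn:operation} there is a block, depending only on the operation, with the following property. If a layer stores a list of functions that includes $E_1,\dots,E_m$, then the layer after the block stores the same list together with $H$.
\end{lemma}
\begin{proof}
Split blocks turn the factor $[0,1]$ into any constant number of such factors. Copy blocks then provide a fresh factor $P_{E_j}$ and a fresh factor $P^\circ_{E_j}$ for each $j$, and gates turn the latter into $\K(P^\circ_{E_j})$. By Proposition~\ref{prop:blocks}(2), it remains to obtain $P_H$ and $P_H^\circ$ from these factors by concave maps that depend only on the operation.

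\paragraph{The tile $P_H$.}
Let $Q=[0,1]^3\times\prod_jP_{E_j}$, with points $q=(x,v,w,p^1,\dots,p^m)$. Put
\[
e_j=2(1-p^j_2)+\sigma(s_j-p^j_1).
\]
Then $e_j\ge E_j(p_1^j)+\sigma(s_j-p_1^j)\ge E_j(s_j)$, with equality at $p^j=(s_j,\,1-E_j(s_j)/2)$. Define
\[
\Psi(q)=\Big(x,\ 1-\tfrac12J(x,v,e_1,\dots,e_m)-w\Big).
\]
Each $e_j$ is convex, and $J$ is convex and nondecreasing in its last $m$ arguments. So the second coordinate of $\Psi$ is a minimum of rational affine functions $A_1,\dots,A_r$ of $q$.

We always have $\Psi(q)\preceq(x,1-H(x)/2)\in P_H$. Conversely, every point of $P_H$ equals $\Psi(q)$ for some $q$: choose $v$ and the $p^j$ optimally, and then choose $w$. It follows that $\sigma(\Psi(Q))=P_H$, and that
\begin{equation}
\label{eqn:primal}
h_H(d)=\max_{q\in Q}\Big[d_1x+d_2\min_iA_i(q)\Big]\qquad(d\succeq0).
\end{equation}

\paragraph{The tile $P_H^\circ$.}
For $d_1\ge0$ and $\nu\in\R^r$ with $\nu\succeq0$, let
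\[
\Theta(d_1,\nu)=\max_{q\in Q}\Big[d_1x+\sum_i\nu_iA_i(q)\Big].
\]
The minimax theorem applied to \eqref{eqn:primal} gives
\begin{equation}
\label{eqn:dual}
h_H(d)=\min\Big\{\Theta(d_1,\nu):\nu\succeq0,\ \sum_i\nu_i=d_2\Big\}.
\end{equation}
Since $Q$ is a product, the maximum defining $\Theta$ separates:
\[
\Theta=\lambda_0+\sigma(\lambda_1)+\sigma(\lambda_2)+\sigma(\lambda_3)+\sum_jh_{E_j}(\Lambda_j).
\]
Here the scalars $\lambda_i$ and the vectors $\Lambda_j\in\R^2$ are linear functions of $(d_1,\nu)$, determined by the operation. Choose a positive integer $M$ with $\|\Lambda_j\|_1\le M/2$ for all $j$ and all $(d_1,\nu)\in[0,1]^{1+r}$.

Let $Q^\circ=[0,1]^{1+r}\times\prod_j\K(P^\circ_{E_j})$, with coordinates $d_1$, $\nu$ and $(y^j,\mu_j)$. Obtain $\hat\Theta$ from $\Theta$ by replacing each $h_{E_j}(\Lambda_j)$ with $M\mu_j/2+\|\sigma(\Lambda_j-My^j)\|_1$. This is a convex piecewise linear function that depends only on the operation. By Lemma~\ref{lm:support}, its minimum over the $(y^j,\mu_j)$ is $\Theta$. Define the concave map
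\[
\Psi^\circ=d-\sigma(2\hat\Theta-1)\one,\qquad\text{where } d=\Big(d_1,\sum_i\nu_i\Big).
\]

On $Q^\circ$ we have $0\le h_H(d)\le\hat\Theta$ by \eqref{eqn:dual}, so $d\in2\hat\Theta\,P_H^\circ$. Lemma~\ref{lm:shrink} gives $\sigma(\Psi^\circ)\in P_H^\circ$. Conversely, let $d\in P_H^\circ\subseteq[0,1]^2$. Choose $\nu$ optimal in \eqref{eqn:dual}, which forces $\nu\in[0,1]^r$, and choose the $(y^j,\mu_j)$ optimally. Then $\hat\Theta=h_H(d)\le\frac12$ and $\Psi^\circ=d$. Hence $\sigma(\Psi^\circ(Q^\circ))=P_H^\circ$.
\end{proof}

\section{Proof of Corollary~\ref{coro:vertices}}
\begin{proof}
The tent map is $\clip\big(2\,\id-2\clip(2\,\id-1)\big)$. By repeated squaring, a function program of length $m+2$ computes its $2^m$-th iterate $g$, which has $2^{2^m}-1$ breakpoints in $(0,1)$. By Lemmas~\ref{lm:dc} and~\ref{lm:store}, a narrow network of depth $O(m)$ stores $E$ and $F$ with $E-F=\eta g$ and $\eta>0$. Every breakpoint of $g$ is a breakpoint of $E$ or of $F$, and so gives a vertex of $P_E$ or of $P_F$. Both tiles are projections of $Y_k^L$ onto a pair of neurons.
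\end{proof}

\section{Proof of Propositions~\ref{prop:pspace} and~\ref{prop:np}}
\begin{proof}
We reduce from quantified 3-SAT.

\paragraph{A product game.}
Assign a distinct prime to each clause. For a variable and a truth value, form the product of these primes, each raised to the number of literals of its clause that this value makes true. For each clause, add two innermost existential choices between $1$ and its prime. Let $M$ be the product of the cubes of the primes. The exponent of a clause can be completed to $3$ exactly when the clause has a true literal. So the formula is equivalent to
\[
\mathsf Q_r\,\tau_r\cdots\mathsf Q_1\,\tau_1:\quad\prod_{i=1}^rn_{i,\tau_i}=M,
\]
where $\tau_i\in\{0,1\}$, $\mathsf Q_i\in\{\exists,\forall\}$, and the $n_{i,\tau}$ are positive integers of polynomial bit length. Let $V_0=\{1\}$. Let $V_i$ be the union of $n_{i,0}V_{i-1}$ and $n_{i,1}V_{i-1}$ if $\mathsf Q_i=\exists$, and their intersection if $\mathsf Q_i=\forall$. The formula is true exactly when $M\in V_r$.

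\paragraph{Lifting to a parabola.}
For $u,n\ge1$ and $t>0$, define
\begin{gather*}
\pi(u)=\Big(\frac1u,\ 1-\frac1{u^2}\Big),\qquad A_n(p)=\Big(\frac{p_1}n,\ 1-\frac{1-p_2}{n^2}\Big),\\
\delta_t(p)=1-2tp_1+t^2(1-p_2).
\end{gather*}
The affine map $A_n$ sends $[0,1]^2$ into itself. The affine function $\delta_t$ is decreasing in both coordinates. We have
\begin{equation}
\label{eqn:parabola}
A_n(\pi(u))=\pi(nu),\qquad\delta_t(A_n(p))=\delta_{t/n}(p),\qquad\delta_t(\pi(u))=(1-t/u)^2 .
\end{equation}
Let $P_0=[0,1]\times\{0\}$. Let $T_{i,\tau}$ be the tile of nonnegative points dominated by a point of $A_{n_{i,\tau}}(P_{i-1})$. Put $P_i=\conv(T_{i,0}\cup T_{i,1})$ if $\mathsf Q_i=\exists$, and $P_i=T_{i,0}\cap T_{i,1}$ if $\mathsf Q_i=\forall$. All these sets are tiles.

\paragraph{The network.}
The network maintains a pair $p$ and a scalar $\xi$. Initially $p=\pi(1)=(1,0)$ and $\xi$ is the input. In stage $i=1,\dots,r$, a split block replaces $\xi$ by a selector $\lambda$ and a new $\xi$. Then:
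\begin{itemize}
\item if $\mathsf Q_i=\exists$, merge $A_{n_{i,0}}(p)$ and $A_{n_{i,1}}(p)$ with selector $\lambda$;
\item if $\mathsf Q_i=\forall$, apply the copy block to $(p,\lambda)$ to get $(p',p'')$, and then the concave map $\min\big(A_{n_{i,0}}(p'),A_{n_{i,1}}(p'')\big)$, taken coordinatewise.
\end{itemize}
The result is the new $p$. With $N=\prod_i\max(n_{i,0},n_{i,1})$, the output is $2N^2\delta_M(p)-1$. This network is narrow and is constructed in polynomial time.

By Proposition~\ref{prop:blocks} and induction, the following hold after stage $i$.
\begin{enumerate}
\item[(i)] In every relaxed run, $(p,\xi)\in P_i\times[0,1]$.
\item[(ii)] The hull relaxation contains $\pi(V_i)\times[0,1]$.
\item[(iii)] If $\mathsf Q_1=\dots=\mathsf Q_i=\exists$, the true image contains $\pi(V_i)\times[0,1]$.
\end{enumerate}
Claim (i) is the soundness of the blocks. For (ii) and (iii), the split block makes both selector values available together with every value of $\xi$. In an existential stage, the merge block then maps $\pi(u)$ to $\pi(n_{i,0}u)$ or $\pi(n_{i,1}u)$, according to the selector. In a universal stage, let $u\in V_i$. The hull relaxation of the copy block contains $\big(\pi(u/n_{i,0}),\pi(u/n_{i,1})\big)$, and the concave map sends this point to $\pi(u)$.

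\paragraph{True formulas.}
If $M\in V_r$, then (ii) and $\delta_M(\pi(M))=0$ give $\beta_\infty\le-1$. If all quantifiers are existential, (iii) gives $f^*\le-1$.

\paragraph{False formulas.}
Let $\Delta_i(t)=\min_{p\in P_i}\delta_t(p)$, so that $\Delta_0(t)=(1-t)^2$. By \eqref{eqn:parabola} and monotonicity, the minimum of $\delta_t$ over $T_{i,\tau}$ is $\Delta_{i-1}(t/n_{i,\tau})$. Therefore
\[
\Delta_i(t)=\min_\tau\Delta_{i-1}(t/n_{i,\tau})\ \text{ if }\mathsf Q_i=\exists,\qquad
\Delta_i(t)\ge\max_\tau\Delta_{i-1}(t/n_{i,\tau})\ \text{ if }\mathsf Q_i=\forall .
\]
So $\Delta_r(M)$ is at least the value of the game with payoff $\big(1-M/\prod_in_{i,\tau_i}\big)^2$, in which existential moves minimize and universal moves maximize. If the formula is false, the universal player can force the product to be an integer in $[1,N]$ other than $M$. The payoff is then at least $N^{-2}$. By (i),
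\[
\beta_2\ge2N^2\Delta_r(M)-1\ge1 .
\]

General formulas give the hardness in Proposition~\ref{prop:pspace}, and the matching upper bound for $k=\infty$ is Proposition~\ref{prop:upper}(2). Existential formulas give Proposition~\ref{prop:np}: a number in $[\beta_2-1,f^*]$ is at most $-1$ if the formula is satisfiable, and at least $0$ otherwise.
\end{proof}

\end{document}
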